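\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact stationarity from the signs of approximate multipliers:
a short proof for orthodisjunctive problems and MPCCs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with the passage from approximate to exact stationarity in
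orthodisjunctive optimization.
K\"aming and Mehlitz proved that the limit of an approximately
Mordukhovich-stationary sequence is Mordukhovich-stationary under their subset
Mangasarian--Fromovitz condition, and that it is strongly stationary if the
sequence is also strictly approximately strongly stationary.
We give a simpler proof, in which the approximate multipliers are not bounded,
normalized, or passed to a limit. Only their signs are used.
First, one inequality and Gordan's theorem produce an exact multiplier with
conforming signs.
Second, signs alone decide whether a vector is normal to a finite union of boxes.
For problems with complementarity constraints, the same argument settles weak,
Clarke-, Mordukhovich-, and strong stationarity at once.
\end{abstract}

\noindent\textbf{MSC:} 49J53, 90C30, 90C33, 90C46

\section{Introduction}\label{sec:intro}

The subject of this note is the orthodisjunctive problem
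\begin{equation}\label{eq:ODP}\tag{ODP}
	\min_x\quad f(x)\quad\text{s.t.}\quad
	F(x)\in\Gamma\coloneqq\bigcup_{j=1}^t\Gamma_j,
	\qquad
	\Gamma_j\coloneqq\prod_{i=1}^\ell[a_i^j,b_i^j].
\end{equation}
Here, $f\colon\R^n\to\R$ and $F\colon\R^n\to\R^\ell$ are continuously
differentiable, and the factors of the boxes $\Gamma_j$ are closed intervals of
$\R$ whose endpoints may coincide or be infinite.
This subclass of the disjunctive programs of \cite{FKO} was singled out in
\cite{BCH}. Mathematical problems with complementarity constraints (MPCCs) are
its best-known members.

Numerical methods tend to deliver sequences along which a stationarity system
holds up to vanishing errors, see e.g.\ \cite{AHM,AHSS19}, and one would like to
know whether the limit is stationary.
For inequality constraints, K\"aming, Fischer, and Zemkoho \cite{KFZ} proposed
the subset Mangasarian--Fromovitz condition (subMFC), a test which involves just
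one such sequence.
K\"aming and Mehlitz \cite{KM} carried it over to \eqref{eq:ODP}.
Their main result, \cite[Theorem~4.5]{KM}, derives Mordukhovich- and strong
stationarity (M- and S-stationarity) from subMFC, and \cite[Theorem~5.11]{KM} is
its counterpart for MPCCs.

The proof in \cite{KM}, the only one we know of, constructs the multiplier as a
limit of the approximate multipliers $\lambda^k$.
After splitting off a degenerate case, it assumes that these are unbounded,
extracts a limit of the normalized vectors, and matches the signs of this limit
with those of $\lambda^k$ to contradict subMFC.
A second extraction then yields the multiplier.
For MPCCs, the argument is run again, and each type of stationarity is checked to
survive the limit.
This is the usual technique in the area, also in texts which aim at elementary
proofs, see \cite{HS}.
The two extractions can be merged by normalizing $(1,\lambda^k)$, as in
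McShane's proof of the Fritz John conditions \cite{McShane}, but one still has to
extract a limit of multipliers and follow each of their properties through it.

We show that no such limit is needed.
When the approximate stationarity equation is tested with a suitable direction,
all terms containing $\lambda^k$ are nonnegative and can be dropped, however
large they are.
Gordan's theorem turns the remaining inequality into an exact multiplier whose
signs conform to those of $\lambda^k$.
This suffices, because all the multiplier conditions in question are conditions
on signs.
The use of Gordan's theorem \cite{Gordan} is borrowed from the textbook
derivation of the Fritz John conditions at a minimizer, see \cite{Mangasarian},
and the description of regular normals used below is known, see
\cite[Lemma~2.2]{Mehlitz} and \cite[Remark~4.1]{KM}.
Our contribution is the observation that these two tools replace the whole
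convergence analysis of the multipliers.
Both are proved here in a few lines, so the proofs of the two theorems rely on no
cited result.

The note is structured as follows.
Section~\ref{sec:notation} fixes the notation and provides the two tools.
The main theorem is stated and proved in Section~\ref{sec:ODP}, and
Section~\ref{sec:MPCC} treats MPCCs.
Section~\ref{sec:final} comments on the scope of the argument.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Fundamental notation}

We write $[\ell]\coloneqq\{1,\ldots,\ell\}$.
For $\lambda\in\R^\ell$, the vector of the signs of its components is
$\sgn(\lambda)\in\{-1,0,1\}^\ell$, and
$\supp(\lambda)\coloneqq\{i\in[\ell]\mid\lambda_i\neq0\}$.
A vector $\mu\in\R^\ell$ \emph{conforms} to $\lambda$, written
$\mu\preceq\lambda$, if $\sgn(\mu_i)=\sgn(\lambda_i)$ whenever $\mu_i\neq0$.
Equivalently, $\mu=D\lambda$ for a diagonal matrix $D$ with nonnegative entries.

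A finite family $\{v_i\}_{i\in I}$ in $\R^n$ is \emph{positively linearly
independent} if $\sum_{i\in I}u_iv_i=0$ with $u\geq0$ forces $u=0$.
The empty family has this property.
Our first tool is Gordan's theorem, which we recall with its standard proof.

\begin{lemma}\label{lem:Gordan}
	If $\{v_i\}_{i\in I}$ is positively linearly independent, then some
	$d\in\R^n$ satisfies $v_i^\top d>0$ for all $i\in I$.
\end{lemma}
\begin{proof}
	For $I\neq\emptyset$, let $d$ be the point of least norm in the convex hull
	of the family. Then $d\neq0$ by assumption, and minimality gives
	$(v_i-d)^\top d\geq0$, so $v_i^\top d\geq\|d\|^2>0$.
\end{proof}

\subsection{Normals to unions of boxes}

Let $\Gamma$ be as in \eqref{eq:ODP}.
For $y\in\Gamma$, the regular normal cone $\widehat N_\Gamma(y)$ consists of all
$\lambda\in\R^\ell$ with $\lambda^\top(z-y)\leq o(\|z-y\|)$ for $z\in\Gamma$.
It is empty for $y\notin\Gamma$.
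With $\gph\widehat N_\Gamma\coloneqq\{(y,\lambda)\mid\lambda\in\widehat N_\Gamma(y)\}$,
the limiting normal cone $N_\Gamma$ is defined by
\begin{equation}\label{eq:graph}
	\gph N_\Gamma\coloneqq\cl\gph\widehat N_\Gamma,
\end{equation}
see \cite[Chapter~6]{RW}. For $y\in\Gamma$, we put
\[
	J(y)\coloneqq\{j\in[t]\mid y\in\Gamma_j\},
	\qquad
	\mathcal I(y)\coloneqq
	\{i\in[\ell]\mid\exists j\in J(y)\colon\,y_i\in\{a_i^j,b_i^j\}\}.
\]
Thus, $\mathcal I(F(x)-\delta)$ is the set called $I^\exists(x,\delta)$ in
\cite{KM}.
Our second tool says that normality is a matter of signs.

\begin{lemma}\label{lem:normals}
	For $y\in\Gamma$, the following assertions hold.
	\begin{enumerate}
		\item\label{item:conform}
			If $\lambda$ belongs to $\widehat N_\Gamma(y)$ or to $N_\Gamma(y)$,
			then each $\mu\preceq\lambda$ belongs to the same cone.
		\item\label{item:support}
			If $\lambda\in N_\Gamma(y)$, then $\supp(\lambda)\subset\mathcal I(y)$.
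	\end{enumerate}
\end{lemma}
\begin{proof}
	Near $y$, the set $\Gamma$ is the union of the convex sets $\Gamma_j$,
	$j\in J(y)$. Hence, $\lambda\in\widehat N_\Gamma(y)$ holds if and only if $y$
	maximizes $z\mapsto\lambda^\top z$ on each of these boxes, that is,
	\begin{equation}\label{eq:signs}
		\lambda_i>0\ \Longrightarrow\ y_i=b_i^j,
		\qquad
		\lambda_i<0\ \Longrightarrow\ y_i=a_i^j,
		\qquad
		\forall i\in[\ell],\ \forall j\in J(y).
	\end{equation}
	So, for each nonnegative diagonal matrix $D$, the continuous map
	$(y,\lambda)\mapsto(y,D\lambda)$ sends $\gph\widehat N_\Gamma$ into itself,
	and therefore does the same for its closure. This is~\ref{item:conform}.
	Also by \eqref{eq:signs}, the closed set
	\[
		\bigcup_{j=1}^t
		\bigl\{(y,\lambda)\in\Gamma_j\times\R^\ell\bigm|
		\forall i\in[\ell]\colon\,\lambda_i=0\text{ or }y_i\in\{a_i^j,b_i^j\}\bigr\}
	\]
	contains $\gph\widehat N_\Gamma$, and therefore its closure.
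	This is~\ref{item:support}.
\end{proof}

\section{M- and S-stationarity in orthodisjunctive optimization}\label{sec:ODP}

\subsection{Stationarity concepts and the qualification condition}

The notions in this subsection are those of
\cite[Definitions~3.1, 3.3, 3.4, 3.6, and~4.3]{KM}.
Throughout, $\bar x\in\R^n$ is feasible for \eqref{eq:ODP}.

\begin{definition}\label{def:exact}
	The point $\bar x$ is M-stationary if
	\begin{equation}\label{eq:exact}
		0=\nabla f(\bar x)+F'(\bar x)^\top\lambda
	\end{equation}
	has a solution $\lambda\in N_\Gamma(F(\bar x))$.
	It is S-stationary if \eqref{eq:exact} has a solution
	$\lambda\in\widehat N_\Gamma(F(\bar x))$.
\end{definition}

\begin{definition}\label{def:approx}
	Let $\{(x^k,\lambda^k,\varepsilon^k)\}_{k=1}^\infty\subset\R^{n+\ell+n}$ satisfy
	\begin{equation}\label{eq:approx}
		x^k\to\bar x,
		\qquad
		\varepsilon^k=\nabla f(x^k)+F'(x^k)^\top\lambda^k\to0,
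	\end{equation}
	and let $\{\delta^k\}_{k=1}^\infty\subset\R^\ell$ tend to $0$.
	\begin{enumerate}
		\item The sequence $\{(x^k,\lambda^k,\delta^k,\varepsilon^k)\}_{k=1}^\infty$
			is approximately M-stationary w.r.t.\ $\bar x$ if
			$\lambda^k\in N_\Gamma(F(x^k)-\delta^k)$ for all $k\in\N$.
			If such a sequence exists, $\bar x$ is called AM-stationary.
		\item The sequence $\{(x^k,\lambda^k,\varepsilon^k)\}_{k=1}^\infty$
			is strictly approximately S-stationary w.r.t.\ $\bar x$ if
			$\lambda^k\in\widehat N_\Gamma(F(\bar x))$ for all $k\in\N$.
	\end{enumerate}
\end{definition}

\begin{definition}\label{def:subMFC}
	An AM-stationary point $\bar x$ satisfies ODP-subMFC if there are a set
	$I\subset\mathcal I(F(\bar x))$ and a sequence
	$\{(x^k,\lambda^k,\delta^k,\varepsilon^k)\}_{k=1}^\infty$ with the following
	properties.
	\begin{enumerate}[label=(\roman*)]
		\item\label{item:pli}
			The family $\{\sgn(\lambda_i^k)\nabla F_i(\bar x)\}_{i\in I}$ is
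			positively linearly independent.
		\item\label{item:seq}
			The sequence is approximately M-stationary w.r.t.\ $\bar x$, and
			$I=\mathcal I(F(x^k)-\delta^k)$ for all $k\in\N$.
	\end{enumerate}
\end{definition}

\begin{remark}\label{rem:signs}
	As in \cite[Remarks~4.2 and~5.9]{KM}, the vector $\sgn(\lambda^k)$ is taken
	to be independent of $k$, both here and in Section~\ref{sec:MPCC}.
	If one prefers to allow varying signs and to impose~\ref{item:pli} for every
	$k$, it suffices to keep the indices $k$ belonging to one sign vector that
	occurs infinitely often.
\end{remark}

\subsection{From approximate to exact stationarity}

The next lemma is the core of the proof. It does not involve $\Gamma$.

\begin{lemma}\label{lem:core}
	Let \eqref{eq:approx} hold with $\sgn(\lambda^k)=s$ for all $k\in\N$, and put
	$K\coloneqq\supp(s)$.
	If $\{s_i\nabla F_i(\bar x)\}_{i\in K}$ is positively linearly independent,
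	then \eqref{eq:exact} has a solution $\lambda\preceq s$.
\end{lemma}
\begin{proof}
	No $d\in\R^n$ satisfies $\nabla f(\bar x)^\top d>0$ together with
	$s_i\nabla F_i(\bar x)^\top d>0$ for all $i\in K$.
	Otherwise, continuity of the gradients would give, for large $k$,
	\begin{equation}\label{eq:test}
		(\varepsilon^k)^\top d
		=\nabla f(x^k)^\top d+\sum_{i\in K}|\lambda_i^k|\,s_i\nabla F_i(x^k)^\top d
		\geq\nabla f(x^k)^\top d,
	\end{equation}
	where the left-hand side tends to $0$ and the right-hand side to a positive
	number. By Lemma~\ref{lem:Gordan}, there are nonnegative weights, not all
	zero, such that
	\[
		u_0\nabla f(\bar x)+\sum_{i\in K}u_is_i\nabla F_i(\bar x)=0.
	\]
	The assumed independence excludes $u_0=0$.
	Take $\lambda_i\coloneqq s_iu_i/u_0$ for $i\in K$ and $\lambda_i\coloneqq0$
	otherwise.
\end{proof}

We can now prove \cite[Theorem~4.5]{KM}.

\begin{theorem}\label{thm:main}
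	Suppose that an AM-stationary point $\bar x$ of \eqref{eq:ODP} satisfies
	ODP-subMFC with the sequence
	$\{(x^k,\lambda^k,\delta^k,\varepsilon^k)\}_{k=1}^\infty$.
	\begin{enumerate}
		\item\label{item:M} Then $\bar x$ is M-stationary.
		\item\label{item:S} If, in addition,
			$\{(x^k,\lambda^k,\varepsilon^k)\}_{k=1}^\infty$ is strictly
			approximately S-stationary w.r.t.\ $\bar x$, then $\bar x$ is
			S-stationary.
	\end{enumerate}
\end{theorem}
\begin{proof}
	We have $\supp(\lambda^k)\subset I$ by
	Lemma~\ref{lem:normals}\,\ref{item:support}.
	Hence, Lemma~\ref{lem:core} applies and yields a solution $\lambda$ of
	\eqref{eq:exact} with $\lambda\preceq\lambda^k$ for all $k$.
	By Lemma~\ref{lem:normals}\,\ref{item:conform}, this fixed vector lies in
	$N_\Gamma(F(x^k)-\delta^k)$ for all $k$, and so in $N_\Gamma(F(\bar x))$, as
	the graph \eqref{eq:graph} is closed.
	In case~\ref{item:S}, we have
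	$\lambda\preceq\lambda^1\in\widehat N_\Gamma(F(\bar x))$, and the same lemma
	gives $\lambda\in\widehat N_\Gamma(F(\bar x))$.
\end{proof}

The two remarks below are not needed for the theorem.
The first shows that the by-product of the original proof,
\cite[Remark~4.6]{KM}, is not lost.

\begin{remark}\label{rem:bounded}
	In the setting of Lemma~\ref{lem:core}, Lemma~\ref{lem:Gordan} and scaling
	provide $d$ with $s_i\nabla F_i(\bar x)^\top d>1$ for all $i\in K$.
	The equation in \eqref{eq:test} then shows
	$\sum_{i=1}^\ell|\lambda_i^k|\leq(\varepsilon^k-\nabla f(x^k))^\top d$ for
	large $k$, so $\{\lambda^k\}_{k=1}^\infty$ is bounded.
	This is the classical way of bounding multipliers by a
	Mangasarian--Fromovitz direction, cf.\ \cite{Gauvin}.
\end{remark}

The second shows that our argument does not use this boundedness implicitly.

\begin{remark}\label{rem:affine}
	If $F_i$ is affine, then $s_i\nabla F_i(\bar x)^\top d\geq0$ is enough for
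	\eqref{eq:test}.
	Motzkin's theorem, see \cite[Chapter~2]{Mangasarian}, states that if a finite
	system $v_i^\top d>0$, $i\in A$, $v_i^\top d\geq0$, $i\in B$, is unsolvable,
	then $\sum_{i\in A\cup B}u_iv_i=0$ for some $u\geq0$ with $u_i>0$ for at least
	one $i\in A$.
	With this in place of Lemma~\ref{lem:Gordan}, the same proof gives
	Theorem~\ref{thm:main} when Definition~\ref{def:subMFC}\,\ref{item:pli} is
	weakened as follows: in each vanishing nonnegative combination of the family,
	the weights of all nonaffine components $F_i$ are zero.

	The multipliers may then diverge.
	For $f(x)\coloneqq x$, $F(x)\coloneqq(x,-x)$, and
	$\Gamma\coloneqq(-\infty,0]^2$, take $x^k\coloneqq0$, $\delta^k\coloneqq0$,
	and $\lambda^k\coloneqq(k,k+1)$.
	The weakened condition holds, but normalizing $(1,\lambda^k)$ leads to a limit
	with zero weight on $\nabla f$.
	A limiting argument would first have to modify the multipliers, for instance
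	by a Carath\'eodory-type reduction as in \cite{AHSS12}.
\end{remark}

\section{Application to complementarity-constrained optimization}\label{sec:MPCC}

We turn to the problem
\begin{equation}\label{eq:MPCC}\tag{MPCC}
	\min_x\quad f(x)\quad\text{s.t.}\quad
	g(x)\leq0,\quad h(x)=0,\quad 0\leq G(x)\perp H(x)\geq0,
\end{equation}
where $f$, $g$, $h$, $G$, and $H$ are continuously differentiable on $\R^n$ with
values in $\R$, $\R^m$, $\R^p$, $\R^q$, and $\R^q$, respectively.
Put $\ell\coloneqq m+p+2q$ and $F\coloneqq(g,h,-G,-H)$, and split vectors of
$\R^\ell$ accordingly. The constraints read $F(x)\in\Gamma$ for
\[
	\Gamma\coloneqq
	\{y\in\R^\ell\mid y_g\leq0,\ y_h=0,\ y_G\leq0,\ y_H\leq0,\ y_G^\top y_H=0\}.
\]
For $y\in\R^\ell$ and a feasible point $\bar x$, let
\[
	Z(y)\coloneqq\{i\in[\ell]\mid y_i=0\},
	\qquad
	I_{00}(\bar x)\coloneqq\{i\in[q]\mid G_i(\bar x)=H_i(\bar x)=0\}.
\]
Weak (W-), Clarke- (C-), M-, and S-stationarity are distinguished by the sets
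\begin{align*}
	A_{\mathrm W}&\coloneqq\R^2,
	&
	A_{\mathrm C}&\coloneqq\{(a,b)\mid ab\geq0\},
	\\
	A_{\mathrm M}&\coloneqq\{(a,b)\mid\min\{a,b\}>0\text{ or }ab=0\},
	&
	A_{\mathrm S}&\coloneqq\{(a,b)\mid a\geq0,\ b\geq0\}.
\end{align*}
In this notation, \cite[Definitions~5.1, 5.2, and~5.10]{KM} take the following
form.

\begin{definition}\label{def:MPCC}
	Let $\bar x$ be feasible for \eqref{eq:MPCC}, and let
	$X\in\{\mathrm W,\mathrm C,\mathrm M,\mathrm S\}$.
	\begin{enumerate}
		\item The point $\bar x$ is $X$-stationary if \eqref{eq:exact} has a
			solution $\lambda$ with $\lambda_g\geq0$,
			$\supp(\lambda)\subset Z(F(\bar x))$, and
			\begin{equation}\label{eq:biactive}
				((\lambda_G)_i,(\lambda_H)_i)\in A_X,
				\quad\forall i\in I_{00}(\bar x).
			\end{equation}
		\item A sequence $\{(x^k,\lambda^k,\delta^k,\varepsilon^k)\}_{k=1}^\infty$
			with \eqref{eq:approx} and $\delta^k\to0$ is approximately
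			$X$-stationary w.r.t.\ $\bar x$ if, for all $k\in\N$, we have
			$F(x^k)-\delta^k\in\Gamma$, $\lambda_g^k\geq0$, and
			$\supp(\lambda^k)\subset Z(F(x^k)-\delta^k)$, and $\lambda^k$
			satisfies \eqref{eq:biactive}.
			For $X=\mathrm S$, the term used in \cite{KM} is strictly
			approximately S-stationary.
		\item The point $\bar x$ satisfies MPCC-subMFC with an approximately
			W-stationary sequence if there is a set $I\subset Z(F(\bar x))$ such
			that $I=Z(F(x^k)-\delta^k)$ for all $k\in\N$ and
			$\{\sigma_i\nabla F_i(\bar x)\}_{i\in I}$ is positively linearly
			independent. Here, $\sigma_i\coloneqq1$ for $i\leq m$ and
			$\sigma_i\coloneqq\sgn(\lambda_i^k)$ for $i>m$.
	\end{enumerate}
\end{definition}

The set $I$ gathers the four index sets $I_1$, $I^h$, $I_2$, and $I_3$ of
\cite{KM}. All four assertions of \cite[Theorem~5.11]{KM} now have one proof.

\begin{theorem}\label{thm:MPCC}
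	Let $X\in\{\mathrm W,\mathrm C,\mathrm M,\mathrm S\}$.
	If a feasible point $\bar x$ of \eqref{eq:MPCC} satisfies MPCC-subMFC with an
	approximately $X$-stationary sequence, then $\bar x$ is $X$-stationary.
\end{theorem}
\begin{proof}
	The vector $s\coloneqq\sgn(\lambda^k)$ has support in $I$, and $s_i=\sigma_i$
	on this support because $\lambda_g^k\geq0$.
	So Lemma~\ref{lem:core} yields a solution $\lambda\preceq\lambda^1$ of
	\eqref{eq:exact}.
	In particular, $\lambda_g\geq0$ and
	$\supp(\lambda)\subset I\subset Z(F(\bar x))$.
	Along with any of its points, $A_X$ contains all vectors conforming to that
	point. Thus, $\lambda$ inherits \eqref{eq:biactive} from $\lambda^1$.
\end{proof}

\section{Final remarks}\label{sec:final}

We have obtained the theorems of K\"aming and Mehlitz on ODP-subMFC and
MPCC-subMFC, under their original hypotheses, from the single inequality
\eqref{eq:test}.
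Lemma~\ref{lem:core} applies in the same way to any stationarity concept whose
multiplier conditions pass to conforming vectors.
By Lemma~\ref{lem:normals}, this includes M- and S-stationarity for vanishing,
switching, and cardinality constraints.
The box structure is essential for that lemma: the vector $(1,1)$ is normal to
the half-plane $\{y\in\R^2\mid y_1+y_2\leq0\}$ at the origin, while the
conforming vector $(1,0)$ is not.
For general unions of polyhedra, signs would therefore have to be replaced by
other data, such as generators of the normal cones.

\end{document}
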